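# A Short Proof of the Adaptive Rate for Log-Concave Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the log-concave maximum likelihood estimator in $\mathbb R^d$, $d\ge4$, when the true log-density is piecewise affine on a polytope. Kur and Guntuboyina (2025) bounded its risk by $n^{-4/d}$ times a power of $\log n$. We give a short proof that needs no metric entropy, localization or stochastic geometry, and whose only concentration inequality is Bernstein's. For $d\ge5$ it gives the power $1+4/d$ in place of the stated power $4$. For $d=4$ it gives the power $7$, where the original argument gives $12$. We also show that the stated power $4$ is false when $d=4$: the uniform density on a cube requires the power $5$.

## 1 Introduction

In density estimation, one observes independent points $X_1,\dots,X_n\in\mathbb R^d$ with an unknown density $f_0$ and seeks to recover $f_0$. Here $f_0$ belongs to the class $\mathcal F_d$ of upper semicontinuous densities with concave logarithm. Writing $\mathbb P_n$ for the empirical measure, the log-concave MLE is
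$$\widehat f_n:=\operatorname*{argmax}_{f\in\mathcal F_d}\int\log f\,d\mathbb P_n .$$
It exists and is unique almost surely when $n\ge d+1$ (Cule et al., 2010). We measure its error by
$$d_X^2(\widehat f_n,f_0):=\int\log\frac{\widehat f_n}{f_0}\,d\mathbb P_n,$$
which dominates both $KL(\widehat f_n\|f_0)$ and the squared Hellinger distance (Kim et al., 2018).

For $d\ge2$, the worst-case squared Hellinger risk is $n^{-2/(d+1)}$ up to a logarithm (Kim and Samworth, 2016; Kur et al., 2019). The estimator converges faster, or *adapts*, at simple densities. For a polyhedron $\mathcal P$, let $\mathcal G(k,\mathcal P)$ consist of the densities
$$f_0(x)=\exp\Big(-\max_{1\le i\le k}(u_i^\top x+b_i)\Big)\mathbf 1_{\mathcal P}(x).$$
Let $\mathcal G_d(k)$ be the subclass in which $\mathcal P$ is the unit cube $\mathcal C_d$ and $f_0\ge c_d>0$ on it.

On these classes the risk is $1/n$ up to logarithms for $d=1$ (Kim et al., 2018) and $d\in\{2,3\}$ (Feng et al., 2021). For $d\ge4$ and a polytope $\mathcal P$, the main theorem of Kur and Guntuboyina (2025) reads
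$$\mathbb E\,d_X^2(\widehat f_n,f_0)\le C(f_0)\,n^{-4/d}\log(n)^{\alpha_d}.\tag{1}$$
They state it with $\alpha_d\le4$, while their proof ends with $\alpha_d=12$ (see their §5.5 and equation (7)). We know of no other proof.

The obstacle is that $\log\widehat f_n$ equals $-\infty$ outside the convex hull of the data. Their proof reduces to an almost isotropic estimator and splits the class into Hellinger shells. It then uses floating bodies and random polytopes to find a polytope on which all log-densities of a shell are bounded. Inside that polytope it chains with the local bracketing entropy of convex functions, and outside with the entropy of convex sets.

**Our contributions:** We prove (1) without any of these steps. Put $\phi=\log(\widehat f_n/f_0)$, and let $\mathbb P_0$ be the true distribution. For any weight $0\le s\le1$, we have the elementary inequality $\phi+s|\phi|\le e^\phi-1+s^2$. Hence the $\mathbb P_0$-integral of $\phi+s|\phi|$ is at most $\int s^2d\mathbb P_0$. We choose a deterministic $s$ for which the extra term $\int s|\phi|\,d\mathbb P_n$ pays for replacing $\mathbb P_0$ by $\mathbb P_n$, away from a thin boundary layer. This is possible because a concave function is controlled on a box by its values at nearby observations. No a priori lower bound on $\phi$ is needed.

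**Organization of this paper:** The results are in §2, related work in §3, and open problems in §4. The entire proof of Theorem 1 is in §5. Theorem 2 is outlined in §6. The appendices prove Proposition 1 and Theorem 2, neither of which is needed for Theorem 1.

## 2 Main Results

Throughout, the constants $C,c>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$.

**Theorem 1.** *Let $d\ge4$, $n\ge d+1$ and $f_0\in\mathcal G(k,\mathcal P)$, where $\mathcal P$ is a polytope. Then (1) holds with*
$$\alpha_d=1+4/d\quad(d\ge5),\qquad\alpha_4=7.$$
*On $\mathcal G_d(k)$ one may take $C(f_0)\lesssim k^{4(d-1)/d}$. If $\mathcal P$ is any polyhedron with $F$ facets, bounded or not, then (1) holds with exponent $\alpha_d+4/d$ and $C(f_0)\lesssim(k(k+F)^{d-2})^{4/d}$.*

For $d\ge5$ this contains the original statement, including its dependence on $k$. For $d=4$ we do not obtain the stated exponent $4$, and the next result shows that no proof can.

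**Theorem 2.** *Let $f_0$ be the uniform density on $[0,1]^4$. For all sufficiently large $n$,*
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\ge c\,\log(n)^5/n .$$

Replacing one elementary estimate in our proof by a bound from the preprint of Wang (2026) removes the remaining slack. In particular, the correct exponent for $d=4$ is $5$.

**Proposition 1.** *For a polytope $\mathcal P$, (1) holds with $\alpha_4=5$, and with $\alpha_d=0$ for $d\ge5$.*

Kur and Guntuboyina announce the case $d\ge5$ of this proposition as future work.

## 3 Discussion

Several of our ingredients come from convex regression, where least squares also adapts at the rate $n^{-4/d}$ up to logarithms (Han and Wellner, 2016; Kur et al., 2020). Those works, like the earlier work on $\widehat f_n$, use the fact that the error is convex or concave wherever the truth is affine. The slicing by levels in Step I follows Feng et al. (2021).

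The boxes of Lemma 1 form a Whitney-type covering, related to the cap coverings of Bárány and Larman (1988). Wang (2026, §B.5) uses such boxes in barycentric coordinates for bounded convex regression. Cheng and Zhang (2026, Appendix B) bound a convex function on a box by its empirical norm on a larger box, as we do in Lemma 2.

The rest of Lemma 2 is the dyadic method for empirical measures (Dudley, 1969; Kloeckner, 2018), with tangent planes in place of constants. A bound like Lemma 3 is used by Kim et al. (2018). The idea of avoiding localization by subtracting an empirical term appears, for the square loss, in Liang et al. (2015). To our knowledge, the weighted argument of Step IV and Theorem 2 are new.

## 4 Future Work and Open Problems

Theorem 2 concerns $d_X^2$ only. Is the squared Hellinger risk on the four-dimensional cube also of order $\log(n)^5/n$? Also, our dependence on $k$ comes entirely from counting simplices. Can $k^{4(d-1)/d}$ be replaced by $k^{4/d}$, the factor in the lower bound of Kur and Guntuboyina (2025, Theorem 2)?

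## 5 Proof of Theorem 1

**Notations:** We write $\mu g=\int g\,d\mu$, $\widetilde{\mathbb P}_n=\mathbb P_n-\mathbb P_0$ and $\tau=\log(n)/n$. On $\{f_0>0\}$, let $\phi=\log(\widehat f_n/f_0)$. Then
$$\mathbb P_0e^\phi\le1,\qquad d_X^2(\widehat f_n,f_0)=\mathbb P_n\phi\ge0,$$
and $\phi$ is finite at every observation.

We quote two standard facts. First, if $|v|\le2$, $\mathbb P_0(v\ne0)\le2q$ and $q\ge\tau$, then Bernstein's inequality gives
$$\Pr\big(|\widetilde{\mathbb P}_nv|>C\sqrt{q\tau}\big)\le2n^{-3}.\tag{2}$$
Second, a log-concave density with mean zero and identity covariance satisfies
$$f_0(x)\le Ce^{-c\|x\|}\tag{3}$$
(Kim and Samworth, 2016, Theorem 5(a) of the arXiv version). By affine invariance, we may assume (3).

### 5.1 Step I: Reducing to simplices

Call a $d$-simplex $S$ *admissible* if $\log f_0$ is affine on $S$ and $\max_Sf_0\le2\min_Sf_0$. On such a simplex, $\phi$ is concave. We will prove that if $m$ admissible simplices with disjoint interiors have total probability at least $1-1/n$, then
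$$\mathbb E\,\mathbb P_n\phi\lesssim(m/n)^{4/d}\log(n)^{\alpha_d}.\tag{4}$$

To see that this suffices, intersect the at most $k$ regions where $\log f_0$ is affine with the layers $\{2^j<f_0\le2^{j+1}\}$, $j\in\mathbb Z$. Up to null sets, the pieces are polytopes with at most $q=k+F+1$ facets. Each splits into $\lesssim q^{d-2}$ simplices. Indeed, in dimension three this follows from Euler's formula, and in higher dimensions one cones over the facets from an interior point. So each layer needs $\lesssim k(k+F)^{d-2}$ admissible simplices, and it remains to count layers.

- If $\mathcal P$ is a polytope, there are finitely many layers, so $m$ depends only on $f_0$.
- If $f_0\in\mathcal G_d(k)$, integrating over $(x+\mathcal C_d)/2$ in the original coordinates gives $1\ge2^{-d}\sqrt{c_df_0(x)}$. So there are $\lesssim1$ layers, and $m\lesssim k^{d-1}$.
- In general, (3) gives $f_0\le C$ and $\mathbb P_0(f_0\le t)\le\sqrt t\int\sqrt{f_0}\lesssim\sqrt t$. So $\lesssim\log n$ layers suffice.

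### 5.2 Step II: The box lemmas

A *box* $B$ is the image of $[-1,1]^d$ under an invertible affine map. We write $tB$ for its dilate about its center, and $p_B=\mathbb P_0(B)$.

**Lemma 1.** *The interiors of the $m$ simplices are covered by a countable family $\mathcal B$ of boxes with the following properties. Each $4B$ lies in one simplex, no point lies in more than $N=N(d)$ of the sets $4B$, and*
$$\sum_{B\in\mathcal B}p_B^\gamma\lesssim\gamma^{-d}m^{1-\gamma}\qquad(0<\gamma\le1).\tag{5}$$

*Proof.* Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of one of the simplices $S$, and let $r=1+1/(5d+5)$. For $0\le i\le d$ and positive integers $a=(a_j)_{j\ne i}$, consider
$$B=\{x:\ r^{-a_j}\le\lambda_j(x)\le r^{1-a_j}\text{ for all }j\ne i\}.$$
Keep $B$ if it contains a point $z$ with $\lambda_i(z)\ge1/(d+1)$. The boxes we keep cover the interior of $S$. For $x\in4B$ and $j\ne i$,
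$$|\lambda_j(x)-\lambda_j(z)|\le\tfrac52(r-1)r^{-a_j}\le\frac{\lambda_j(z)}{2(d+1)}.$$
Hence $\frac12r^{-a_j}\le\lambda_j(x)\le2r^{-a_j}$, and summing the display over $j$ gives $\lambda_i(x)>0$. Thus $x$ is interior to $S$, and it determines each $a_j$ up to $\lesssim1$ choices. Finally,
$$p_B\asymp\mathbb P_0(S)\,r^{-|a|},\qquad|a|:=\textstyle\sum_ja_j.\tag{6}$$
So the boxes of $S$ contribute $\lesssim\mathbb P_0(S)^\gamma(r^\gamma-1)^{-d}\lesssim\gamma^{-d}\mathbb P_0(S)^\gamma$ to (5). Sum over $S$ using Hölder's inequality. $\square$

Put $\theta_B=\tau/p_B$. For $\theta_B\le1$, define
$$\epsilon_B=\theta_B^{2/d}\quad(d\ge5),\qquad\epsilon_B=\theta_B^{1/2}\log(e/\theta_B)\quad(d=4).$$

**Lemma 2.** *There are $\theta_0\in(0,1)$ and $K>0$, depending only on $d$, such that the following holds. Fix $B\in\mathcal B$ with $\theta_B\le\theta_0$, and a deterministic measurable weight $0\le w\le2\cdot\mathbf 1_B$. With probability at least $1-Cp_Bn^{-2}$, every concave $\psi:4B\to[-\infty,\infty)$ that is finite at the observations in $4B$ is bounded on $B$ and satisfies*
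$$|\widetilde{\mathbb P}_n(w\psi)|\le K\epsilon_B\,\mathbb P_n(|\psi|\mathbf 1_{4B}).$$

The proof is in §5.6. Note that the right side involves only the values of $\psi$ at the data.

### 5.3 Step III: A crude bound at the observations

Let $M=\max_i\phi(X_i)$, and let $\Lambda$ be the average of the $d+1$ largest values $\phi(X_i)$. Then $0\le\mathbb P_n\phi\le\Lambda\le M$.

**Lemma 3.** *We have $\mathbb E\Lambda^2\lesssim\log(n)^2$. If $n\ge d+2$, then also $\mathbb EM^2\lesssim\log(n)^2$.*

*Proof.* Let $\Delta_I$ be the simplex spanned by $d+1$ observations $(X_i)_{i\in I}$. By Jensen's inequality and concavity,
$$1\ge\int_{\Delta_I}\widehat f_n\ge\mathrm{Vol}(\Delta_I)\prod_{i\in I}\widehat f_n(X_i)^{1/(d+1)}.$$
Therefore
$$e^{\Lambda/2}\le\sum_I\mathrm{Vol}(\Delta_I)^{-1/2}\prod_{i\in I}f_0(X_i)^{-1/(2d+2)}.$$
Each summand has expectation $\lesssim1$. To check this, write the volume of the simplex with vertices $x_0,\dots,x_d$ as $\frac1{d!}\prod_{i=1}^d\mathrm{dist}(x_i,\mathrm{aff}(x_0,\dots,x_{i-1}))$. Apply (3), and integrate over $x_d,\dots,x_0$ in turn, using that $\int\mathrm{dist}(x,H)^{-1/2}e^{-c\|x\|}dx\lesssim1$ uniformly over proper affine subspaces $H$. Thus $\Pr(\Lambda>t)\lesssim n^{d+1}e^{-t/2}$, which gives the first claim.

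After removing the largest value $M$, the other $n-1$ values sum to at least $-M$. So the largest $d$ of them sum to at least $-dM/(n-1)$. For $n\ge d+2$ this gives $(d+1)\Lambda\ge M/(d+1)$. $\square$

This proves (4) for $n=d+1$, so from now on $n\ge d+2$.

### 5.4 Step IV: Bounding the log-likelihood ratio

Let $\mathcal H=\{B\in\mathcal B:\theta_B\le\theta_0\}$, where we decrease $\theta_0$ so that $2KN\epsilon_B\le1$ on $\mathcal H$. This family is finite, since $\sum_Bp_B\le N$. Partition $G=\bigcup_{B\in\mathcal H}B$ into deterministic Borel sets $G_B\subset B$, and let $W=\mathbb R^d\setminus G$. Define
$$s=2K\sum_{B\in\mathcal H}\epsilon_B\mathbf 1_{4B}\ \text{ on }G,\qquad s=1\ \text{ on }W.$$
Then $2K\sum_{B\in\mathcal H}\epsilon_B\mathbf 1_{4B}\le s\le1$ everywhere. Where $\phi$ is finite, put
$$g=\phi+s|\phi|=(1+s)\phi-2s\min(\phi,0).$$

Both $\phi$ and $\min(\phi,0)$ are concave on each $4B$. Apply Lemma 2 to them with the weights $(1+s)\mathbf 1_{G_B}$ and $2s\mathbf 1_{G_B}$, and sum over $\mathcal H$. On an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim n^{-2}$, the function $\phi$ is bounded on $G$ and
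$$\widetilde{\mathbb P}_n(g\mathbf 1_G)\le2K\sum_{B\in\mathcal H}\epsilon_B\,\mathbb P_n(|\phi|\mathbf 1_{4B})\le\mathbb P_n(s|\phi|).\tag{7}$$

For $|u|\le1$ we have $e^t\ge(1+u)e^{t-u}\ge1+(1+u)t-u^2$. Taking $t=\phi$ and $u=s\,\mathrm{sign}(\phi)$ gives $g\le e^\phi-1+s^2$. Hence
$$\mathbb P_0(g\mathbf 1_G)\le1-\mathbb P_0(G)+\mathbb P_0(s^2\mathbf 1_G)=\mathbb P_0s^2.\tag{8}$$

Finally, $\mathbb P_n(g\mathbf 1_W)\le2M\,\mathbb P_n(W)$. Adding this to (7) and (8) bounds $\mathbb P_ng=\mathbb P_n\phi+\mathbb P_n(s|\phi|)$. The term $\mathbb P_n(s|\phi|)$ cancels, leaving
$$\mathbb P_n\phi\le\mathbb P_0s^2+2M\,\mathbb P_n(W)\qquad\text{on }\mathcal E.\tag{9}$$

### 5.5 Step V: Summing over the boxes

Off $\mathcal E$ we use $\mathbb P_n\phi\le M$. Bounded overlap and $\mathbb P_0(4B)\lesssim p_B$ give $\mathbb P_0s^2\lesssim\mathbb P_0(W)+\sum_{\mathcal H}\epsilon_B^2p_B$. Also, $\mathbb E[\mathbb P_n(W)^2]\le(\mathbb P_0(W)+1/n)^2$ and $\mathbb P_0(W)\le1/n+\sum_{B\notin\mathcal H}p_B$. So (9), Cauchy–Schwarz and Lemma 3 yield
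$$\mathbb E\,\mathbb P_n\phi\lesssim\sum_{B\in\mathcal H}\epsilon_B^2p_B+\log(n)\sum_{B\notin\mathcal H}p_B+\tau.\tag{10}$$
For $B\notin\mathcal H$ we have $p_B\lesssim\tau$, and hence $p_B\lesssim\tau^{1-\gamma}p_B^\gamma$ for every $\gamma\in(0,1]$.

If $d\ge5$, take $\gamma=1-4/d$. Then $\epsilon_B^2p_B=\tau^{1-\gamma}p_B^\gamma$ on $\mathcal H$, and (5) gives
$$\mathbb E\,\mathbb P_n\phi\lesssim\log(n)\,(m\tau)^{4/d}.$$

If $d=4$, take $\gamma=1/\log n$. Then $\epsilon_B^2p_B\lesssim\tau\log(n)^2\le\tau^{1-\gamma}p_B^\gamma\log(n)^2$ on $\mathcal H$. Since $(m\tau)^{-\gamma}\le e$, (5) gives
$$\mathbb E\,\mathbb P_n\phi\lesssim\log(n)^6\,m\tau .$$
In both cases we obtain (4). $\square$

### 5.6 Proof of Lemma 2

Use coordinates in which $B=[-1,1]^d$, and write $p=p_B$ and $\theta=\theta_B$. Let $\mathcal D_j$ be the dyadic partition of $B$ into $2^{jd}$ cubes of side $\rho_j=2^{1-j}$. Let $J\ge0$ be the largest integer with $2^{-Jd}\ge\theta$. Call $B$ and its translates by the vectors in $\{-3,3\}^d$ the *test cubes*. They all lie in $4B$, so each has probability between $p/2$ and $2p$.

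*The event.* Apply (2) to the indicators of the test cubes, with $q=p$. For each $D\in\mathcal D_j$ with $j\le J$ and center $z$, apply it also to $w\mathbf 1_D$ and to the $d$ functions $w\mathbf 1_D\cdot(x_i-z_i)/\rho_j$, with $q=p2^{-jd}\ge\tau$. There are $\lesssim1/\theta\le np$ functions in all.

So, with probability at least $1-Cpn^{-2}$, every test cube has empirical measure at least $p/4$ (if $\theta_0$ is small), and every affine $\ell$ satisfies
$$|\widetilde{\mathbb P}_n(w\ell\mathbf 1_D)|\lesssim\delta_j\sup_D|\ell|\qquad(D\in\mathcal D_j,\ j\le J),\tag{11}$$
where $\delta_j=p\sqrt\theta\,2^{-jd/2}$. Since $p2^{-Jd}\asymp\delta_J$, it follows that
$$(\mathbb P_n+\mathbb P_0)(w\mathbf 1_D)\lesssim\delta_J\qquad(D\in\mathcal D_J).\tag{12}$$
The rest of the argument is deterministic.

*The data bound $\psi$.* Let $T=4\,\mathbb P_n(|\psi|\mathbf 1_{4B})/p$. Each test cube contains an observation at which $|\psi|\le T$. The $2^d$ such points in the translated cubes have a convex hull containing $2B$, so $\psi\ge-T$ on $2B$.

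Let $x_0$ be such a point in $B$. For $x\in2B$, the point $y=x_0+(x_0-x)/3$ lies in $2B$, and $x_0=(x+3y)/4$. Hence $\psi(x)\le4\psi(x_0)-3\psi(y)\le7T$.

Consequently, the supporting affine functions of $\psi$ at points of $B$ are $8T$-Lipschitz. Replace $\psi$ by their infimum. This leaves $\psi$ unchanged on $B$, and makes it concave and $8T$-Lipschitz on $\mathbb R^d$.

*Tangent planes approximate $\psi$.* For $D\in\mathcal D_j$ with center $z$, let $\ell_D\ge\psi$ be a supporting affine function at $z$, and let $\eta_D=\sup_D(\ell_D-\psi)$. Put $t=d\rho_j$. The function $\ell_D-\psi$ is convex and nonnegative, and $D$ lies in the convex hull of the points $z\pm te_i$. Therefore
$$\eta_D\le\sum_{i=1}^d\big[2\psi(z)-\psi(z+te_i)-\psi(z-te_i)\big].$$
Sum the $i$th bracket along a row of cubes parallel to $e_i$. Since $t$ equals $d$ grid steps, the sum telescopes to at most $2d$ increments of $\psi$, each of size at most $8Tt$. There are $2^{j(d-1)}$ rows in each direction, so
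$$\sum_{D\in\mathcal D_j}\eta_D\lesssim T\,2^{j(d-2)}.\tag{13}$$

*Summing over scales.* Write $D'$ for the parent of $D$. On $B$,
$$\psi=\ell_B+\sum_{j=1}^J\sum_{D\in\mathcal D_j}(\ell_D-\ell_{D'})\mathbf 1_D+\sum_{D\in\mathcal D_J}(\psi-\ell_D)\mathbf 1_D.$$
Here $\sup_B|\ell_B|\lesssim T$ and $\sup_D|\ell_D-\ell_{D'}|\le\eta_D+\eta_{D'}$. Apply (11) to the affine terms and (12) to the last sum. By (13),
$$|\widetilde{\mathbb P}_n(w\psi)|\lesssim T\sum_{j=0}^J\delta_j2^{j(d-2)}=Tp\sqrt\theta\sum_{j=0}^J2^{j(d-4)/2}\lesssim Tp\,\epsilon_B.$$
By the definition of $T$, this is the claim. $\square$

## 6 Overview of the proof of Theorem 2

Near a vertex of $[0,1]^4$ there are about $\log(n)^4$ dyadic boxes that hold polynomially many observations. In each of them, about $\log n$ scales contribute equally to the likelihood, because four is the critical dimension for second derivatives. We combine the scales by a stopping construction in the manner of Ajtai et al. (1984). Wang (2026) obtains the corresponding gain on a single box in convex regression. Subtracting a multiple of $(x_1x_2x_3x_4)^{-1/2}$ then makes the perturbation concave on all boxes at once, and each box contributes $\log(n)/n$. Appendix B gives the details.

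## A Proof of Proposition 1

### A.1 Preliminaries

Let $\mathcal K$ be the class of concave, $1$-Lipschitz functions from $[-1,1]^d$ to $[-1,1]$. Let $Y_1,\dots,Y_q$ be i.i.d. on this cube, with density within a factor $2$ of uniform. Let $\xi_1,\dots,\xi_q$ be independent standard Gaussians, independent of the $Y_i$. Wang (2026, equation (3.7)) proves that
$$\mathbb E\sup_{\psi\in\mathcal K}\Big|\sum_{i=1}^q\xi_i\psi(Y_i)\Big|\lesssim\begin{cases}\sqrt{q\log(eq)},&d=4,\\ q^{1-2/d},&d\ge5.\end{cases}\tag{14}$$

We also use Talagrand's inequality (Boucheron et al., 2013, Chapter 12). If $Z=\sup_v|\widetilde{\mathbb P}_nv|$ over a separable class with $|v|\le2$ and $\mathbb P_0v^2\le\sigma^2$, then $Z\lesssim\mathbb EZ+\sigma\sqrt\tau+\tau$ with probability at least $1-n^{-3}$.

### A.2 Sharpening Lemma 2

For $B$ and $w$ as in Lemma 2, let $Z=\sup_{\psi\in\mathcal K}|\widetilde{\mathbb P}_n(w\psi)|$ in the coordinates of $B$. Symmetrize, remove $w$ by the contraction principle, and bound the Rademacher average by the Gaussian one. Then apply (14) conditionally on which observations lie in $B$. Jensen's inequality gives
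$$\mathbb EZ\lesssim p_B\epsilon_B',\qquad\epsilon_B':=(np_B)^{-2/d}+\sqrt{\theta_B}.$$
By Talagrand's inequality, $Z\lesssim p_B\epsilon'_B$ except with probability $n^{-3}\le p_Bn^{-2}$. In §5.6 we showed that $\psi|_B\in8T\mathcal K$. So Lemma 2, and hence (10), holds with $\epsilon_B'$ in place of $\epsilon_B$.

Each simplex has $\lesssim l^{d-1}$ boxes with $|a|=l$. By (6), $|\mathcal H|\lesssim m\log(n)^d$. The boxes of $S$ outside $\mathcal H$ have $|a|\ge l_0$, where $l_0\lesssim\log n$ is the least positive integer with $\mathbb P_0(S)r^{-l_0}\le C\tau$. Their probabilities sum to $\lesssim\tau\sum_{l\ge l_0}l^{d-1}r^{l_0-l}\lesssim\tau\log(n)^{d-1}$. Thus (10), together with (5) when $d\ge5$, gives
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim(m/n)^{4/d}+m\log(n)^{d+1}/n .$$
For a polytope, $m$ depends only on $f_0$, and the proposition follows. $\square$

## B Proof of Theorem 2

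Let $J=\lfloor\frac18\log_2n\rfloor\ge1$. Consider the $J^4$ disjoint boxes
$$B=\prod_{i=1}^4(2^{-a_i},2^{1-a_i}),\qquad a\in\{1,\dots,J\}^4.$$
Each has volume $p_B\ge2^{-4J}$. On $B$ we use the coordinates $y_i=2^{a_i}x_i-1\in(0,1)$. Matrix norms are Frobenius norms.

### B.1 Step I: A perturbation on one box

**Lemma 4.** *For each $B$ there is a data-dependent smooth function $\psi_B$, compactly supported in $B$, such that*
$$\int\psi_B=0,\qquad|\psi_B|+\|\nabla_y^2\psi_B\|\le C,\qquad\mathbb E\,\mathbb P_n\psi_B\ge c\sqrt{Jp_B/n}.$$

*Proof.* Fix $\beta\in C_c^\infty((0,1)^4)$ that is odd under $y_1\mapsto1-y_1$ and has mean $1$ on the half $\{y_1>1/2\}$. For a dyadic cube $D$ of side $2^{-j}$ and lower corner $y_D$, put $\beta_D(y)=4^{-j}\beta(2^j(y-y_D))$. Let $N_D$ count the observations in $D$. Let $Z_D$ be the count in its upper $y_1$-half minus the count in its lower half.

Let $\mathcal A_j$ be the $\sigma$-field recording which cube of side $2^{-j}$, if any, contains each observation. Given $\mathcal A_j$, the variable $Z_D$ is a sum of $N_D$ independent symmetric signs. Conditioning further on the halves and using Khintchine's inequality, we get
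$$\mathbb E[\mathrm{sign}(Z_D)\,\mathbb P_n\beta_D\mid\mathcal A_j]=\frac{4^{-j}}n\,\mathbb E[\,|Z_D|\mid\mathcal A_j]\ge\frac{c\,4^{-j}}n\sqrt{N_D},\tag{15}$$
where $\mathrm{sign}(0)=0$.

Start from $\psi_0=0$. Call a cube $D$ of side $2^{-j}$ *active* if $\|\nabla^2\psi_j\|\le R$ at its center, where $R$ is a constant chosen below. Set
$$\psi_{j+1}=\psi_j+J^{-1/2}\sum_{D\text{ active, of side }2^{-j}}\mathrm{sign}(Z_D)\,\beta_D,\qquad\psi_B=\psi_J.$$
Then $\psi_j$ is $\mathcal A_j$-measurable, has integral zero, and is bounded by $C$. Its third derivatives are at most $C2^j$, so its Hessian varies by at most $C$ on each such $D$. Only active cubes are modified, so by induction $\|\nabla^2\psi_j\|\le R+C$ everywhere.

For fixed $y$, the sequence $\nabla^2\psi_j(y)$ is a martingale with increments at most $CJ^{-1/2}$. Hence $\mathbb E\|\nabla^2\psi_j(y)\|^2\le C$, with $C$ independent of $R$. Choose $R$ so that each cube is active with probability at least $3/4$.

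For $j<J$ we have $\mathbb EN_D=np_B2^{-4j}\ge16$. By Chebyshev's inequality, $N_D\ge\frac12\mathbb EN_D$ with probability at least $3/4$. So both events occur with probability at least $1/2$, and (15) gives
$$\mathbb E\,\mathbb P_n\psi_B\ge cJ^{-1/2}\sum_{j=0}^{J-1}2^{4j}\,\frac{4^{-j}}n\sqrt{np_B2^{-4j}}=c\sqrt{Jp_B/n}.\qquad\square$$

### B.2 Step II: A log-concave competitor

Let $u(x)=(x_1x_2x_3x_4)^{-1/2}$, which is integrable on $(0,1)^4$. With $v_i=1/x_i$,
$$\nabla^2u=\tfrac14u\,vv^\top+\tfrac12u\,\mathrm{diag}(v_i^2).$$
So $u$ is convex, and on each $B$ we have $u\ge\frac14p_B^{-1/2}$ and $\nabla_y^2u\succeq\frac1{32}p_B^{-1/2}I$. By Lemma 4, for a small constant $c_1>0$ and any $\kappa>0$, the function
$$\varphi=\kappa\Big(c_1\sum_Bp_B^{-1/2}\psi_B-u\Big)$$
is concave on $(0,1)^4$ and satisfies $-2\kappa u\le\varphi\le0$. Comparing $\widehat f_n$ with the log-concave density $e^\varphi/\mathbb P_0e^\varphi$ gives
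$$d_X^2(\widehat f_n,f_0)\ge\mathbb P_n\varphi-\log\mathbb P_0e^\varphi\ge\widetilde{\mathbb P}_n\varphi-\mathbb P_0(e^\varphi-1-\varphi).$$

Since $u$ is deterministic, $\mathbb E\,\widetilde{\mathbb P}_nu=0$. Lemma 4 therefore gives $\mathbb E\,\widetilde{\mathbb P}_n\varphi\ge c\kappa J^4\sqrt{J/n}$.

For $t\le0$ we have $e^t-1-t\le\min(t^2,|t|)\le|t|^{2-1/J}$. Moreover $\mathbb P_0u^{2-1/J}=(2J)^4$, and $\kappa^{-1/J}\le2^{16}$ whenever $\kappa\ge1/n$. For such $\kappa$,
$$\mathbb E\,d_X^2(\widehat f_n,f_0)\ge c\kappa J^4\sqrt{J/n}-C\kappa^2J^4.$$
Take $\kappa=c_2\sqrt{J/n}$ with a small constant $c_2>0$, so that $\kappa\ge1/n$ for large $n$. The right side is then at least $cJ^5/n$, which proves Theorem 2. $\square$
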